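# Nothing to Hide from Angels and Demons: Strategic Update Logic Determines Finite Models with Non-Constant Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Strategic Update Logic (SUL), recently introduced by Catta, Galimullin and Mittelmann, an angel adds edges to a weighted graph and a demon removes them while a traveller moves through it. We ask how much of a model is hidden from this logic. If the model is finite and its states do not all satisfy the same atoms, then nothing is: its SUL theory determines it up to isomorphism, including its unreachable part, its costs and the traveller's position. To compare two finite models, it is enough to use next-time formulas in which the angel and the demon take turns. It follows that SUL-equivalence of finite models is as hard as graph isomorphism, and no harder. Under the same assumption on the valuation, modal logic with global sabotage and global bridge determines finite Kripke models among finite ones.

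## 1 Introduction

A specification language fixes which differences between systems matter. Two finite Kripke structures satisfy the same formulas of Computation Tree Logic (CTL) exactly when they are bisimilar [6]. This is why one may discard unreachable states and merge equivalent ones before model checking.

Catta, Galimullin and Mittelmann [7] proposed three logics for systems whose transitions change during an execution. Strategic Deconstruction Logic (SDL) has a demon who removes edges, Strategic Construction Logic (SCL) has an angel who adds them, and Strategic Update Logic (SUL) has both. They show that SDL and SCL are incomparable by exploiting a blind spot of each agent: the demon cannot inspect unreachable states, and the angel cannot price existing edges. We ask whether the two agents *together* have any blind spot left.

One might expect them to have many. SUL has no nominals, variables or backward modalities. To remember a state, the agents must mark it by changing edges, which overwrites the data they want to inspect. The mark may also be confused with a pattern that was already there. Moreover, the traveller moves after every change, so there is only one chance to mark her initial position.

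**Our contribution.** Call a model *polychrome* if two of its states differ on some atom. We prove that a finite polychrome pointed model is, up to isomorphism, the only model of its SUL theory. Among finite models, it is already determined by formulas that nest the next-time operators of SDL and SCL. Finiteness, polychromy and the nesting of the two agents are all needed. As a consequence, deciding SUL-equivalence of finite models is polynomial-time equivalent to graph isomorphism. The method also applies to modal logic with the global sabotage and bridge operators of [1], on finite polychrome Kripke models.

## 2 Angels and Demons Taking Turns

### 2.1 Models

**Definition 1 (Model [7]).** A *model* $M=(S,\to,\mathcal V,\mathcal C)$ has a non-empty set of states, a serial edge relation, a valuation of atoms, and a cost function $\mathcal C:S\times S\to\mathbb N^+$. It is *finite* if $S$ is finite.

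The *colour* of a state is the set of atoms true there. A model is *monochrome* if all its states have the same colour, and *polychrome* otherwise. Isomorphisms preserve edges, colours and the costs of all pairs. For pointed models, they also preserve the point.

**Definition 2 (Edit).** An *edit* is either an *addition* of a set of new edges or a *deletion* of a set of edges that preserves seriality. The set may be empty. The *cost* of an edit is the sum of the costs of the pairs it changes.

### 2.2 The Turn-Taking Fragment

In a round of SUL, the angel chooses an addition and the demon a deletion, each within her budget. Both are applied, and the traveller then follows an edge. Formulas are built from atoms using Boolean connectives and strategic operators. These say that a coalition of the two agents can enforce $\mathsf X\varphi$, $\varphi\,\mathsf U\,\psi$ or $\varphi\,\mathsf R\,\psi$ on all resulting sequences of pointed models. We mostly need a small fragment.

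**Definition 3 (Turn-Taking Fragment).** The formulas of TT are given by
$$\varphi ::= p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle +n\rangle\varphi\mid\langle -n\rangle\varphi\qquad(n\in\mathbb N).$$
We have $(M,s)\models\langle +n\rangle\varphi$ iff some addition of cost at most $n$ yields a model $M'$ such that $(M',s')\models\varphi$ for every successor $s'$ of $s$ in $M'$. The clause for $\langle -n\rangle\varphi$ is the same with deletions. We put $\Diamond\varphi:=\neg\langle -0\rangle\neg\varphi$, and write $\equiv$ for agreement on all TT formulas.

These are the next-time operators of SCL and SDL. Each is a SUL operator in which the other agent has budget $0$, so TT is a fragment of SUL.

**Theorem 1.** *Let $(M,s)$ be a finite polychrome pointed model.*

*(a) If $(N,t)$ is finite and $(M,s)\equiv(N,t)$, then $(M,s)\cong(N,t)$.*

*(b) If $(N,t)$ is any pointed model satisfying the same SUL formulas as $(M,s)$, then $(M,s)\cong(N,t)$.*

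The proof occupies Sections 3 and 4. We first check that the hypotheses are needed.

**Proposition 2.**

*(a) All monochrome pointed models of a given colour agree on SUL.*

*(b) Some non-isomorphic countable polychrome pointed models agree on SUL.*

*(c) Some non-isomorphic finite polychrome pointed models agree both on SDL and on SCL.*

*Proof.* Fix a set $K$ of colours. Consider a class of models with colours in $K$, closed under edits, in which every state has successors of every colour in $K$. Whatever the strategies, the traveller can realise every sequence over $K$ that starts with her current colour. By induction on formulas, truth in this class depends only on the current colour.

This gives (a). For (b), use the countable unit-cost models with two colours, both occurring infinitely often, in which all but finitely many pairs are edges. Compare a complete graph with one that lacks an edge.

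For (c), let $M$ be the cycle $s\to u\to s$ with unit costs and $p$ true only at $s$. Let $N$ differ only in that $\mathcal C(s,u)=2$. The demon alone can delete nothing, and the angel alone never pays for $(s,u)$. So $(M,u)$ and $(N,u)$ agree on SDL and on SCL. They disagree on $\langle +1\rangle\langle -1\rangle p$, since the angel can first add a loop at $s$. ∎

**Example 1 (Access rights).** Two users each have access to one of two servers. After one right is revoked, we cannot tell whether they used the same server, so the edit has lost information. Suppose instead that all users are known to hold equally many rights, and all servers to have equally many users. Then the revoked right joins the only deficient user to the only deficient server. This edit marks two states and loses nothing.

## 3 Determining the Model

In this section we show that TT-equivalent finite polychrome models are isomorphic once their points are forgotten. The logic enters through a back-and-forth property in the style of Hennessy and Milner [12].

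**Lemma 3.** *Let $(M,s)\equiv(N,t)$ be finite, and let an edit of cost $c$ turn $M$ into $M'$. Then an edit of the same kind and of cost at most $c$ turns $N$ into some $N'$ with the following property: for every successor $t'$ of $t$ in $N'$, there is a successor $s'$ of $s$ in $M'$ with $(M',s')\equiv(N',t')$.*

*Proof.* Only finitely many pointed models arise from edits of $N$. For each successor $s'$, choose a formula $\chi_{s'}$ that is true at $(M',s')$ and false at each of these pointed models that is not equivalent to $(M',s')$. Then $(M,s)\models\langle\pm c\rangle\bigvee_{s'}\chi_{s'}$, with the appropriate sign. Hence $(N,t)$ satisfies this formula too. ∎

By symmetry and the case $c=0$, the relation $\equiv$ is an ordinary bisimulation between $M$ and $N$.

**Boards.** Our induction passes to subgraphs, which need not be serial, so we enlarge the class of structures. A *graph* is a finite non-empty set of states with an edge relation, a colour for each state, and a positive integer cost for each ordered pair. Colours may now be arbitrary objects. We write $G[A]$ for the subgraph induced on $A$. A *toggle* adds or removes a single edge.

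Each colour is declared *open* or *closed*. A *board* is a graph in which every state of closed colour has a successor. An edit of a board must yield a board. Finite models are boards whose colours are all closed.

**Definition 4 (Correspondence).** A symmetric relation $\sim$ on boards is a *correspondence* if $G\sim H$ implies:

- **(C1)** Some state of $G$ is bisimilar to some state of $H$, respecting colours and ignoring costs.
- **(C2)** Every edit from $G$ to $G'$ has a *response*: an edit from $H$ to some $H'$, of the same kind and no greater cost, with $G'\sim H'$.

A property or quantity is *invariant* if related boards agree on it. By Lemma 3 and seriality, the relation "$(M,s)\equiv(N,t)$ for some $s,t$" is a correspondence on finite models.

For a colour $\kappa$ of a polychrome graph, let $P$ be the set of states of colour $\kappa$, and let $Q$ be its complement. We use the same letters in all graphs under comparison. The four sets $A\times B$ with $A,B\in\{P,Q\}$ are the *blocks*. The *weight* of a block is the total cost of its edges. A block is *empty* if it has no edges, and *full* if all its pairs are edges.

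**Lemma 4.** *Boards related by a correspondence have the same set of colours. If they are polychrome, they also agree on $|P|$ and $|Q|$, and, for each block, on its number of edges, its weight, and the total cost of all its pairs.*

*Proof.* Let $\alpha,\beta$ be sets of colours, and let $G\sim H$. Suppose that a state $v$ of $G$ has its colour in $\alpha$ and has no successor with colour in $\beta$. Add all missing edges $(u,v)$ with $u\ne v$, and take a response $H'$. Now $v$ is reachable from every state, so by (C1) it is bisimilar to a state of $H'$. That state has its colour in $\alpha$ and has no $\beta$-successor in $H'$, hence none in $H$. Thus the existence of such a state is invariant. Taking $\beta=\emptyset$ proves the first claim.

Fix a block $A\times B$. Let $f(G)$ be the least cost of an addition after which every state of $A$ has a successor in $B$. By the previous paragraph, (C2) and symmetry, $f$ is invariant. Explicitly,
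$$f(G)=\sum_{\substack{x\in A\\ x\text{ has no successor in }B}}\ \min_{y\in B}\mathcal C(x,y).$$

Every board with the states, colours and costs of $G$ is reached from $G$ by an addition followed by a deletion. So the maximum of $f$ over these boards is invariant. It is attained exactly when $A\times B$ is empty, which is possible because some state lies outside $B$. Hence emptiness of the block is invariant.

The weight of the block is the least cost of a deletion that empties it after an arbitrary addition. Its number of non-edges is the greatest length of a sequence of additions, each of which increases its weight. Both are therefore invariant. Emptying the block now shows that $|A||B|$ is invariant, and with it the number of edges. Filling the block shows that its total cost is invariant. ∎

Consequently, a response changes exactly as many pairs in each block as the edit does. To *rewrite* some blocks is to give them new contents by an addition followed by a deletion. The responses leave all other blocks of $H$ untouched.

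**Partial views.** A *chain* is a graph whose edge relation is a reflexive linear order. Removing its loops gives a *strict chain*. In either case, the *rank* of a state is its number of successors other than itself. An isomorphism between chains preserves ranks and is therefore unique. Let $\mathrm{Top}\subseteq Q$ consist of the states of $Q$ with the largest number of predecessors in $P$.

**Definition 5 (Alike Graphs).** Polychrome graphs $G,H$ in which $\kappa$ occurs are *alike* if the following hold, for both choices of $(A,B)$ with $\{A,B\}=\{P,Q\}$.

- **(A1)** Corresponding blocks have the same number of edges and the same weight.
- **(A2)** Some isomorphism $G[A]\to H[A]$ preserves the number of successors in $B$.
- **(A3)** If $|P|\ge2$, some isomorphism $G[Q]\to H[Q]$ maps $\mathrm{Top}$ onto $\mathrm{Top}$.
- **(A4)** If $G[B]$ is a chain, some isomorphism $G[A]\to H[A]$ preserves the set of ranks of the successors in $B$.

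These isomorphisms need not fit together. The next lemma provides a test that forces them to.

**Lemma 5.** *Let $G$ be a polychrome graph in which $\kappa$ occurs. There is a sequence of toggles $G=G_0,\dots,G_m$ that ends in a chain, never removes the last outgoing edge of a state, and has the following property. If $H_0,\dots,H_m$ is a sequence of toggles such that $G_i$ and $H_i$ are alike for all $i$, then a single bijection is an isomorphism both from $G_0$ to $H_0$ and from $G_m$ to $H_m$.*

The idea is that an irregular block $P\times Q$ splits one of its sides by degrees, while a regular block can be made irregular without loss, as in Example 1. The split survives all changes inside that side, so we can recurse there. The proof is in the Technical Appendix.

**Theorem 6.** *Polychrome boards related by a correspondence are isomorphic.*

*Proof.* We use induction on the number of states, for all correspondences at once. By Lemma 4, we may restrict $\sim$ to boards with a fixed number of states and a fixed set of at least two colours. Fix one of these colours as $\kappa$. We first show that any related boards $G\sim H$ are alike.

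Let $\{A,B\}=\{P,Q\}$. Call $G$ *prepared* if $B\times A$ is full and $G[B]$ is a strict chain. Any board can be prepared by rewriting $B\times A$ and $B\times B$.

*Step 1: if $G$ is prepared, so is $H$.* Fullness follows from Lemma 4. Fill $A\times B$, which does not affect $H[B]$. This makes $G$ strongly connected, so by (C1) each of its states is bisimilar to a state of the response.

The *height* of a state of $B$ is the supremum of the lengths of paths from it inside $B$. Bisimilar states have equal heights, because $B$ is a union of colour classes. Thus all heights $0,\dots,|B|-1$ occur in $H[B]$, necessarily once each. By bisimilarity, the successors in $B$ of the state of height $i$ have exactly the heights below $i$. So $H[B]$ is a strict chain.

*Step 2: a smaller correspondence.* For prepared $G$ and $x\in A$, let $\rho(x)$ be the set of ranks of the successors of $x$ in $B$. Let $G^A$ be $G[A]$ with each state $x$ recoloured by the pair of its old colour and $\rho(x)$. Declare this colour closed iff the old colour is closed and $\rho(x)=\emptyset$. Then $G^A$ is a board, and its edits are exactly the edits of $G$ inside $A\times A$.

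The pairs $(G^A,H^A)$, for prepared $G\sim H$, form a correspondence. Condition (C2) holds because responses stay inside $A\times A$. For (C1), take bisimilar states of $G$ and $H$. If they lie in $B$, pass to bisimilar successors in $A$. Bisimilar states of $A$ have the same $\rho$, since rank equals height, and so they remain bisimilar in $G^A$ and $H^A$.

By the induction hypothesis, $G^A\cong H^A$ whenever $G^A$ is polychrome.

*Step 3: $G[A]\cong H[A]$ for all $G\sim H$.* If $|A|=1$, this follows from Lemma 4. Let $|A|\ge2$. If $A\times A$ is empty, fill it first, since an isomorphism between the full graphs is also one between the empty graphs. We may thus pick $x\in A$ with a successor in $A$.

Rewrite the other three blocks so that $G$ is prepared and its edges from $A$ to $B$ are $(A\setminus\{x\})\times B$. Every state keeps a successor, and $G^A$ is polychrome. Step 2 gives the claim.

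It follows that $G^A\cong H^A$ for *all* prepared $G\sim H$. Indeed, if $G^A$ is monochrome, then $H^A$ has the same single colour by Lemma 4.

*Step 4: $G$ and $H$ are alike.* Condition (A1) is part of Lemma 4. For (A2), prepare $G$ and use $G^A\cong H^A$.

For (A4), suppose that $G[B]$ is a chain. So is $H[B]$, by Step 3. Fill $B\times A$ and delete the loops of $G[B]$. By Step 1, the response leaves a strict chain contained in the chain $H[B]$. Hence ranks are unchanged in both boards, and $G^A\cong H^A$ gives (A4).

Next, any two related boards admit a bijection preserving $P$, $Q$ and the edges of both $P\times Q$ and $Q\times P$. To see this, rewrite $G[P]$ and $G[Q]$ as chains and apply (A4) in both directions.

For (A3), pick $x\in P$. Rewrite $Q\times P$ so that states of $\mathrm{Top}$ point to all of $P$, and the other states of $Q$ point to exactly $P\setminus\{x\}$. This is allowed because $|P|\ge2$. Now $\mathrm{Top}$ is the set of states of $Q$ with $|P|$ successors in $P$. By the bijection just obtained, the same holds in the response. So (A2) gives an isomorphism on $Q$ that preserves $\mathrm{Top}$. The blocks $Q\times Q$ and $P\times Q$ were untouched, which proves (A3).

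*Step 5.* The toggles of Lemma 5 are edits of boards, as they never remove a last outgoing edge. Their responses are toggles by Lemma 4, and the resulting boards are alike by Step 4. Lemma 5 yields $G\cong H$. ∎

## 4 Locating the Traveller

Theorem 6 spends many rounds on marking states. To identify the traveller's position, we must mark it without loss in a single edit. We do this by narrowing down the part of the model in which the edit takes place. Until the proof of Theorem 1(b), all models are finite and polychrome.

**Definition 6 (Address).** An *address* is a sequence $(\kappa,\tau_1,\dots,\tau_k)$ with $k\ge 0$. Here $\kappa$ is a colour, and each $\tau_i$ is an isomorphism type of a bipartite graph with a distinguished vertex. The two sides, called *rows* and *columns*, are not interchangeable.

In every model, an address defines disjoint sets $X_i,Y_i$ as follows.

- $X_0$ is the set of states of colour $\kappa$, and $Y_0$ is its complement.
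- $D_i$ is the bipartite graph of the edges from the rows $X_i$ to the columns $Y_i$, ignoring colours and costs. The *type* of $v\in X_i\cup Y_i$ at level $i$ is the isomorphism type of $(D_i,v)$.
- $X_{i+1}$ is the set of states of type $\tau_{i+1}$ at level $i$. We put $Y_{i+1}=X_i\setminus X_{i+1}$ if $\tau_{i+1}$ distinguishes a row, and $Y_{i+1}=Y_i\setminus X_{i+1}$ otherwise.

We write $X,Y,D$ for the objects at the last level. Isomorphisms preserve all these objects.

Suppose that $(M,s)\equiv(N,t)$, that we edit $M$ into $M'$, and that $N'$ is given by Lemma 3. Theorem 6 gives both $M\cong N$ and $M'\cong N'$. We keep this notation below.

**Lemma 7.** *Fix an address, and suppose that the edit of $M$ changes only pairs in $A\times Z$, where $A,Z\in\{X,Y\}$. Then $X$ and $Y$ are unchanged in both models, and the edit of $N$ changes equally many pairs, all in $A\times Z$.*

*Proof.* Suppose that $X_i,Y_i$ are unchanged in both models, as is the case for $i=0$, and let $i<k$. The set $X\cup Y$ lies within one side of $D_i$, so the edit of $M$ leaves $D_i$ intact. By the two isomorphisms, $D_i$ has equally many edges in $N$ and $N'$. Since an edit only adds or only deletes, $D_i$ is intact there too. Hence $X_{i+1},Y_{i+1}$ are unchanged.

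At level $k$, use the two isomorphisms to compare the numbers of edges inside and outside $A\times Z$. ∎

**Lemma 8.** *Let $(M,s)\equiv(N,t)$. For every address, $s\in X$ iff $t\in X$, and $s\in Y$ iff $t\in Y$. If $s\in X\cup Y$, then $s$ and $t$ have the same type.*

*Proof.* We use induction on the length of the address, for all equivalent pairs at once. Membership in $X$ and $Y$ is determined by colour at level $0$, and by the type at the previous level afterwards. It remains to compare types when $s,t\in A$ for some $A\in\{X,Y\}$. By Lemma 3 and the claim about membership, $s$ has a successor in $X$ iff $t$ does, and likewise for $Y$.

Suppose that $A=X$ and $s$ has no successor in $Y$, or that $A=Y$ and $X$ is empty. Then $s$ and $t$ are isolated vertices on the same side of isomorphic bipartite graphs, and their types agree.

Otherwise, there is a non-empty $Z\in\{X,Y\}$ such that $(A,Z)\ne(X,Y)$ and $s$ has a successor outside $Z$. For $A=X$, take $Z=X$. For $A=Y$, take a side that misses some successor of $s$. By Lemma 7, edits inside $A\times Z$ and their responses change no types. Let $\Sigma$ denote the set of states of $A$ without a successor in $Z$.

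If $s\in\Sigma(M)$, add an edge into $Z$ at every other state of $\Sigma(M)$. Then $\Sigma(M')=\{s\}$, and $t\in\Sigma(N')$ by Lemma 3. Any isomorphism $M'\to N'$ therefore maps $s$ to $t$, and their types agree.

If $s\notin\Sigma(M)$, then $t\notin\Sigma(N)$. Delete the edges from $s$ to $Z$. We get $\Sigma(M')=\Sigma(M)\cup\{s\}$ and, by Lemma 3, $\Sigma(N')\supseteq\Sigma(N)\cup\{t\}$. The multiset of types of the states of $\Sigma$ is the same in $M$ and $N$, and the same in $M'$ and $N'$. Subtracting shows that $s$ and $t$ have the same type. ∎

*Proof of Theorem 1(a).* We prove the following claim by induction on $|X\cup Y|$: if $(M,s)\equiv(N,t)$, and an address has $s\in X$ and $Y\ne\emptyset$, then $(M,s)\cong(N,t)$. The theorem follows by taking the address that consists of the colour of $s$ alone.

If some row has a different type from $s$, extend the address by the type of $s$ and apply the induction hypothesis. So assume that all rows have the same type, and in particular the same degree $d$ in $D$. Note that $t\in X$ by Lemma 8.

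In Cases 1–3 we make one edit to which Lemma 7 applies, and take any isomorphism $\pi:M'\to N'$. We show that $\pi(s)=t$ and that $\pi$ maps the changed pairs of $M$ onto those of $N$. Then $\pi$ is an isomorphism $(M,s)\to(N,t)$.

*Case 1: $s$ has no successor in $X$.* In this case we consider only edges inside $X$, so $s$ is a sink. Give *depth* $0$ to the states whose only successor is themselves. Give depth $j+1$ to the states whose only successor is a different state of depth $j$. The remaining states have no depth. Let $h$ be the largest depth in $M$, or $-1$ if there is none.

Add one edge at every sink other than $s$: a loop if $h=-1$, and an edge to a state of depth $h$ otherwise. Existing depths do not change. A state that acquires a depth has a path to one of these former sinks. Hence the states of depth at most $h$ are the same in $M$ and $M'$, and the added edges are exactly those that leave states of depth $h+1$.

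Now $s$ is the only sink of $M'$, and $t$ is a sink of $N'$ by Lemmas 3 and 8. So $\pi(s)=t$. By Lemma 7 and counting sinks, the response adds exactly one edge at each sink of $N$ other than $t$, and nothing else. It therefore preserves all existing depths. The four models have equally many states of depth at most $h$, so these states are the same in $N$ and $N'$.

Consider a state of depth $h+1$ in $N'$. If its edge were already in $N$, it would have depth $h+1$ in $N$, which is impossible. Thus $\pi$ maps added edges to added edges, and the two sets have the same size.

*Case 2: $d=0$.* Add $(X\setminus\{s\})\times Y$. Then $s$ is the only row of $M'$ without a successor in $Y$, and $t$ is such a row of $N'$. So $\pi(s)=t$. In both models, the added edges are all the edges from $X$ to $Y$.

In the remaining cases, $s$ has a successor in $X$ and $d>0$. Let $c$ be the least positive degree of a column. As all rows have the same type, each is adjacent to a column of degree $c$.

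*Case 3: no column has degree $c-1$.* Let $W$ be the set of columns of degree $c$ adjacent to $s$. Delete $\{s\}\times W$. This preserves seriality, since $s$ has a successor in $X$.

In $M'$, the state $s$ is the only row not adjacent to a column of degree at most $c$. By Lemmas 3 and 8, $t$ is such a row in $N'$. So $\pi(s)=t$.

It follows that $t$ is the only row of $N'$ with degree below $d$. Thus all $|W|$ edges deleted from $N$ leave $t$. Each column in $\pi(W)$ has degree $c-1$ in $N'$, a degree that does not occur among the columns of $N$, so it has lost an edge. The deleted edges are therefore $\{t\}\times\pi(W)$.

*Case 4: some column has degree $c-1$.* Then $c=1$. Choose a column $y$ of degree $1$ adjacent to $s$. There is a successor $y'$ of $t$ with $(M,y)\equiv(N,y')$.

Extend the address by the type of $y$. The two new sets partition $Y$, and the second is non-empty because it contains a column of degree $0$. The induction hypothesis gives an isomorphism $(M,y)\to(N,y')$. It maps $s$, the only predecessor of $y$ in $X$, to the only predecessor of $y'$ in $X$, which is $t$. ∎

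*Proof of Theorem 1(b).* By (a), it suffices to show that $N$ is finite. Write $[+n]\varphi$ for the next-time SUL formula with the empty coalition, angelic budget $n$ and demonic budget $0$. It says that $\varphi$ holds after every addition of cost at most $n$ and every move.

Let $p$ be true at some but not all states of $M$, and let $w$ be the sum of the costs of all pairs of $M$. Put
$$\theta:=(\Diamond p\wedge\Diamond\neg p)\to(\langle -w\rangle p\wedge\langle -w\rangle\neg p).$$
Then $(M,s)$ satisfies $\neg[+w]p$, $\neg[+w]\neg p$, and $[+n]\theta$ for every $n$. So does $(N,t)$. In particular, $N$ has both $p$-states and $\neg p$-states.

Suppose that $N$ has more than $2w$ states. Choose $2w+1$ of them, including $t$, a $p$-state and a $\neg p$-state. Add the missing edges from $t$ to these states, and let the traveller move from $t$ to $t$. At least $w+1$ of her successors now agree on $p$, whereas a deletion of cost at most $w$ removes at most $w$ edges. So $\theta$ fails, a contradiction. ∎

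## 5 Equivalence Checking

**Definition 7 (Equivalence Checking).** The *equivalence problem* for a logic asks whether two finite pointed models satisfy the same formulas. The input lists the edges, the costs in binary, and the atoms true at each state.

**Theorem 9.** *For finite pointed models, SUL-equivalence and TT-equivalence coincide. They hold exactly when the pointed models are isomorphic or are monochrome of the same colour. The equivalence problem is polynomial-time equivalent to graph isomorphism, even with unit costs and a single atom.*

*Proof.* TT-equivalent finite models have the same colours by Lemma 4. The characterisation then follows from Theorem 1 and Proposition 2(a).

For the upper bound, treat each cost value in the input as a binary relation, and each colour and the point as unary relations. Isomorphism of explicitly given finite relational structures reduces to graph isomorphism in polynomial time [14].

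For the lower bound, turn a simple graph into a model by adding a new state $r$, putting a loop at every state, making $p$ true only at $r$, and giving all pairs cost $1$. Two such models, pointed at $r$, are equivalent iff the original graphs are isomorphic. ∎

Thus deciding whether two models agree on *all* SUL formulas is in NP, although checking a single next-time formula is PSPACE-complete [7].

**Sabotage and bridge.** The operators $\langle\mathsf{gsb}\rangle$ and $\langle\mathsf{gbr}\rangle$ of [1] respectively delete and add one edge anywhere in a Kripke model, without moving the point. Here models have no costs and need not be serial.

**Theorem 10.** *Finite polychrome pointed Kripke models that agree on all formulas of modal logic extended with both $\langle\mathsf{gsb}\rangle$ and $\langle\mathsf{gbr}\rangle$ are isomorphic.*

*Proof.* Give all pairs cost $1$ and declare all colours open. By the argument of Lemma 3, equivalent finite pointed models are bisimilar, and each toggle is matched by a toggle of the same kind that preserves equivalence at the same points. Forgetting the points gives a correspondence, so Theorem 6 applies.

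Given equivalent $(G,s)$ and $(H,t)$, match the toggles of Lemma 5. The graphs are isomorphic, hence alike, at every step. We obtain a bijection $\pi$ that is an isomorphism both $G\to H$ and $G_m\to H_m$.

Finally, delete the loops of the chain $G_m$. By Theorem 6, the matching deletions leave a strict chain inside $H_m$, so ranks do not change. In these strict chains $s$ and $t$ are bisimilar and thus have equal ranks. Hence $\pi(s)=t$. ∎

## 6 Related Work

**Angels, Demons and Obstruction.** The closest work is [7], which compares SDL, SCL and SUL with each other, with CTL and with Obstruction Logic (OL) [8]. It does not characterise the equivalences they induce. By Theorem 1, neither OL nor any other isomorphism-invariant logic can separate two finite polychrome pointed models that agree on TT. This does not imply that OL formulas translate into SUL uniformly over all models. Gierasimczuk and Thoft [10] discuss sabotage games with an edge-building angel in alternating-time temporal logic.

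**Relation-Changing Logics.** Bisimulations for sabotage and bridge operators are developed in [1, 3]. They relate whole families of modified models. Ghosh, Gupta and Li [9] give PSPACE upper bounds for deciding such bisimilarities. Theorem 10 shows that, for the two global operators together and on finite polychrome models, logical equivalence collapses to isomorphism.

**Hybrid Logics.** A binder can name states without changing any edge. For hybrid logics with binders, equivalence is known to imply isomorphism on rooted image-finite models [4]. Relation-changing logics embed into hybrid logics but are strictly less expressive [2]. Our task was to do without names.

**Graph Reconstruction.** Recovering a graph from its edge-deleted subgraphs is Harary's edge reconstruction problem [11]. The observation in Example 1, that regularity reveals what was removed, is standard in that area [5]. Alternating between splitting by degrees and singling out a vertex is the individualisation-refinement method of isomorphism testing [13]. Lemma 5 combines these ideas under the constraint that all marks are stored in the graph's own edges. It uses both additions and deletions, and makes no claim about the reconstruction conjectures.

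## 7 Discussion

On finite models, SUL sees either everything or only a single colour. In particular, no reduction of a finite polychrome model to a smaller one preserves all SUL formulas, or even all TT formulas. Any sound minimisation must take the formula or the budgets into account.

Theorem 1 concerns theories, and no single formula can replace them over arbitrary costs. Given a formula, add an isolated state with a loop, and make every pair involving it cost more than all budgets in the formula. The truth of the formula at the original states is unchanged.

We have not determined the length of shortest distinguishing formulas, or whether a bounded number of alternations between the angel and the demon suffices. We also leave open the complexity of the equivalence problems for SDL and SCL separately, and the monochrome case of Theorem 10, where dead ends let the logic see structure without atoms.

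## References

1. C. Areces, R. Fervari, G. Hoffmann. Relation-changing modal operators. *Logic Journal of the IGPL* 23(4), 2015.
2. C. Areces, R. Fervari, G. Hoffmann, M. Martel. Relation-changing logics as fragments of hybrid logics. arXiv:1609.04086, 2016.
3. G. Aucher, J. van Benthem, D. Grossi. Modal logics of sabotage revisited. *Journal of Logic and Computation* 28(2), 2018.
4. G. Badia, D. Găină, A. Knapp, T. Kowalski, M. Wirsing. Hybrid-dynamic Ehrenfeucht–Fraïssé games. arXiv:2406.02094, 2024.
5. J. A. Bondy, R. L. Hemminger. Graph reconstruction: a survey. *Journal of Graph Theory* 1, 1977.
6. M. C. Browne, E. M. Clarke, O. Grumberg. Characterizing finite Kripke structures in propositional temporal logic. *Theoretical Computer Science* 59, 1988.
7. D. Catta, R. Galimullin, M. Mittelmann. On angels and demons: strategic (de)construction of dynamic models. AAMAS 2026; arXiv:2601.07690.
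8. D. Catta, J. Leneutre, V. Malvone. Obstruction logic: a strategic temporal logic to reason about dynamic game models. ECAI 2023.
9. S. Ghosh, S. Gupta, L. Li. Bisimulation in model-changing modal logics: an algorithmic study. *Journal of Logic and Computation* 34(2), 2024.
10. N. Gierasimczuk, K. B. P. Thoft. Strategies in sabotage games: temporal and epistemic perspectives. arXiv:2604.03872, 2026.
11. F. Harary. On the reconstruction of a graph from a collection of subgraphs. In *Theory of Graphs and its Applications*, Prague, 1964.
12. M. Hennessy, R. Milner. Algebraic laws for nondeterminism and concurrency. *Journal of the ACM* 32(1), 1985.
13. B. D. McKay. Practical graph isomorphism. *Congressus Numerantium* 30, 1981.
14. G. L. Miller. Graph isomorphism, general remarks. *Journal of Computer and System Sciences* 18(2), 1979.

## Technical Appendix

**Lemma 5 (restated).** *Let $G$ be a polychrome graph in which $\kappa$ occurs. There is a sequence of toggles $G=G_0,\dots,G_m$ that ends in a chain, never removes the last outgoing edge of a state, and has the following property. If $H_0,\dots,H_m$ is a sequence of toggles such that $G_i$ and $H_i$ are alike for all $i$, then a single bijection is an isomorphism both from $G_0$ to $H_0$ and from $G_m$ to $H_m$.*

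*Proof.* We use induction on the number of states. For $A\in\{P,Q\}$ and $\emptyset\ne U\subsetneq A$, define a subroutine $\mathrm{Order}(A,U)$. Recolour each state of $G[A]$ by its old colour together with its membership in $U$. This graph is polychrome and smaller than $G$. Apply the induction hypothesis to it, with any of its colours, and perform the resulting toggles in $G$. They turn $G[A]$ into a chain, touch no other block, and remove no last outgoing edge.

The sequence has three stages.

*Stage 1: order one side.* If $P$ or $Q$ is a singleton, choose such a side and add its loop if it is missing.

Otherwise, call $P\times Q$ *regular* if all states of $P$ have equally many successors in $Q$, and all states of $Q$ have equally many predecessors in $P$. If it is regular, toggle one of its pairs, adding an edge if possible. A deletion occurs only when the block is full, and then its source keeps a successor because $|Q|\ge2$. The block is now irregular.

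If the states of $P$ do not all have equally many successors in $Q$, let $U$ consist of those with the most, and run $\mathrm{Order}(P,U)$. Otherwise run $\mathrm{Order}(Q,\mathrm{Top})$.

*Stage 2: order the other side.* Let $B$ be the side just ordered, and let $A$ be the other. If $|A|=1$, add its loop if it is missing. If $|A|\ge2$ and $A\times A$ is empty, add the edges of a chain one at a time.

In the remaining case, let $b\in B$ have rank $0$, and let $U$ be its set of predecessors in $A$. If $U=\emptyset$, add an edge $(x,b)$ with $x\in A$. If $U=A$, delete $(x,b)$ for some $x\in A$ that has a successor in $A$. The updated set $U$ is a non-empty proper subset of $A$. Run $\mathrm{Order}(A,U)$.

*Stage 3: test the remaining costs.* Toggle every pair of $P\times Q$ and $Q\times P$ at least once, ending with the first block full and the second empty. Every state has a loop throughout this stage, and the result is a chain.

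Now let $H_0,\dots,H_m$ be as in the statement. By (A1), corresponding toggles lie in the same block, are of the same kind, and have the same cost.

During Stage 3, the graphs induced on $P$ and $Q$ are fixed. By (A2), they are chains in both sequences. Let $\pi$ be the union of the two unique isomorphisms between them. Applying (A4) in both directions shows that $\pi$ preserves all edges and non-edges at every step of this stage. So it maps each toggled pair to the corresponding toggled pair, and hence preserves the costs in $P\times Q$ and $Q\times P$. Thus $\pi$ is an isomorphism throughout Stage 3.

We work backwards through Stages 2 and 1. For each operation, we show that if $\pi$ is an isomorphism after it, then $\pi$ is one before it. An operation changes only one block, the same in both sequences, so only that block needs checking.

- *Adding a singleton's loop, or building a chain in an empty block.* The block was empty beforehand in both graphs, by (A1).

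- *A run of $\mathrm{Order}(A,U)$.* Define $U'$ in the second sequence by the rule that defined $U$. Both sets stay fixed during the run, since the rule does not refer to $A\times A$. By (A2), (A3) or (A4), according to the rule, at every step some isomorphism between the graphs induced on $A$ maps $U$ onto $U'$. The recoloured graphs are therefore isomorphic, and so alike, at every step. The induction hypothesis gives a bijection that is an isomorphism at both ends of the run. The final graphs are chains, so this bijection is the restriction of $\pi$ to $A$.

- *The toggle $(x,b)$ of Stage 2.* Beforehand, $b$ had either no state of $A$ or every state of $A$ as a predecessor. By (A4), the same was true of $\pi(b)$. Afterwards, $x$ is the only exception for $b$, so $\pi(x)$ is the only exception for $\pi(b)$. Hence the corresponding toggle is $(\pi(x),\pi(b))$.

- *The toggle in a regular block in Stage 1.* Beforehand, the block was regular in both graphs, with the same degrees, by (A1)–(A3). In each graph, the toggled pair consists of the unique state of $P$ and the unique state of $Q$ whose degrees now differ from these values. So $\pi$ maps one toggled pair to the other.

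Hence $\pi$ is also an isomorphism from $G_0$ to $H_0$. ∎
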